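# Without Trapdoors, Pan-Private Distribution Learning Is Learning from One Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every learnable class of distributions is now known to be learnable by a trusted curator under $(\varepsilon,\delta)$-differential privacy. We ask what survives under pan-privacy, where the learner's memory must also be private, with $n$ samples and $\delta\le 1/(10n)$. We prove that a class of densities with no *trapdoor*, a notion abstracted from a construction of Bun, Kamath, Mouzakis and Singhal, is pan-privately learnable if and only if a single sample attains each accuracy with probability bounded away from zero. As a consequence, Ashtiani's conjecture fails strongly in this model: unbounded univariate Gaussians cannot be learned to any error below $1$.

## 1 Introduction

A distribution learner receives samples from an unknown member of a class $\mathcal H$ and must approximate that member in total variation distance. Ashtiani conjectured that whenever finitely many samples suffice for this task, finitely many also suffice under $(\varepsilon,\delta)$-differential privacy (DP) [DMNS06]. Bun, Kamath, Mouzakis and Singhal [BKMS24] used a "trapdoor" construction to show that this fails at a fixed error, and asked for a counterexample that is learnable to every error. Afzali et al. [AAB+26] recently proved that there is none.

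Their algorithm needs a curator who holds many raw records at once. Even the Gaussian estimator of Karwa and Vadhan [KV18] finds the scale of the data by subtracting pairs of records. *Pan-privacy* [DNP+10, AJM20] models a curator who may see each record but cannot safely keep it: the data arrive in a stream, and privacy must survive one exposure of the memory. Stable histograms, the usual tool for removing boundedness assumptions when $\delta>0$, remain available in this model. This leads to the following question.

**Question 1.1.** Which learnable classes of distributions remain learnable under $(\varepsilon,\delta)$-pan-privacy?

We answer it for every class without a trapdoor. Informally, a class has a trapdoor if, within some of its subfamilies, one constant fraction of the samples identifies the distribution while another constant fraction leaves unboundedly many candidates. As in [BKMS24], learnability requires $\delta=O(1/n)$; we use $\delta\le1/(10n)$.

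**Theorem 1.2** (Informal version of Theorem 3.5). *Let $\mathcal H$ be a class of densities.*

1. *Suppose that for every $\alpha>0$, an estimator that sees one sample has error at most $\alpha$ with probability bounded away from zero over $\mathcal H$. Then $\mathcal H$ is pan-privately learnable, and so are its $k$-mixtures for every $k$.*
2. *If $\mathcal H$ has no trapdoor, the converse holds. In fact, one sample then yields a list of bounded size that contains an accurate estimate with high probability.*

Location–scale families and univariate log-concave densities have no trapdoors. Hence the strong counterexample sought in [BKMS24] does exist under pan-privacy, among the most familiar classes in statistics.

**Theorem 1.3** (Informal version of Theorems 4.6 and 5.2). *Take $\delta\le1/(10n)$ in all lower bounds.*

1. *No family generated by all translations and dilations of a density on $\mathbb R$ is pan-privately learnable to any error below $1$, for any finite $\varepsilon$.*
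2. *A class of log-concave densities on $\mathbb R$ is pan-privately learnable exactly when its locations and scales satisfy a Carleson packing condition.*
3. *If each stream item is a block of $r$ samples, Gaussians on $\mathbb R^d$ are pan-privately learnable exactly when $r\ge d+1$.*
4. *No one-round shuffle protocol that stays private when half its users drop out learns mixtures of two univariate Gaussians to error $1/10$.*
5. *For constant error, $\varepsilon\le1$ and $\delta\le\varepsilon^2$, pan-privately learning $N(\mu,\sigma^2)$ with $\mu\in\mathbb R$ and $\sigma\in[1,\kappa]$ takes $\Theta\big((\log\log\kappa+\log(1/\delta))/\varepsilon\big)$ samples.*

The lower bound runs the algorithm backwards. Suppose the state at time $t$, together with one extra sample, nearly identifies the distribution. Since the state is private, the $t$-th record can play the role of the extra sample. That same record can also be used to produce the state at time $t$ from the state at time $t-1$. So the earlier state and *one* extra sample still nearly identify the distribution. At time $0$, only the sample is left.

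Done naively, each step multiplies the failure probability by $e^\varepsilon$, which gives nothing once $n$ exceeds about $\log(1/\delta)/\varepsilon$. In the absence of trapdoors, we can enlarge the list of candidates between steps so that the failure probabilities only add. For location–scale families, the absence of trapdoors follows from the Hardy–Littlewood maximal inequality.

Our results concern sample complexity only. We do not characterize the classes that do have trapdoors (see Remarks 3.6 and 4.7).

**Related Work.** The closest works are [BKMS24] and [AAB+26], both in the central model. Our upper bound adapts the combination of correlated sampling and stable histograms in [GKM21, AAB+26], and the passage from lists to mixtures in [AAL21].

Cheu and Ullman [CU21] prove pan-private lower bounds for families that statistical queries cannot distinguish from a fixed reference distribution, such as parities. Gaussians of different scales are easily distinguished by such queries, and our argument uses no reference distribution. Our shuffle result uses the reduction of Balcer, Cheu, Joseph and Mao [BCJM21]. Its restriction to one round matters, because two rounds can emulate a curator on finite domains given an honest majority [BHNS20].

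Learning a list from few samples is closely tied to pure DP with public data [BBC+23], and $d+1$ public samples suffice for Gaussians [BKS22]. In that language, Theorem 1.2 says that without trapdoors, allowing $\delta>0$ is worth one public sample to a pan-private learner.

## 2 Preliminaries

**General Notation.** The members of a class have densities with respect to one $\sigma$-finite measure on a standard Borel space. Every class therefore has a countable subset that is dense in total variation distance $d_{\rm TV}$. We write $p$ for the density of $P$ and $Pf$ for $\mathbb E_{X\sim P}f(X)$. A *family* is a finite indexed collection of distributions, with repetitions allowed. All maps are measurable, and logarithms are natural unless marked.

**Definition 2.1** (Differential Privacy [DMNS06]). A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$ for all events $E$ and all datasets $x,x'$ that differ in one entry.

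**Definition 2.2** (Pan-Privacy [DNP+10, AJM20]). An online algorithm starts from a random state $S_0$. It draws $S_t$ from a distribution determined by $(t,S_{t-1},x_t)$, and draws its output from a distribution determined by $S_n$. It is $(\varepsilon,\delta)$-*pan-private* if, for every $t$, the pair consisting of $S_t$ and the output is $(\varepsilon,\delta)$-DP. It has $(\varepsilon,\delta)$-*private states* if each $S_t$ alone is $(\varepsilon,\delta)$-DP.

We place no bound on time or memory. An algorithm *learns $\mathcal H$ to error $\alpha$* if, on i.i.d. samples from any $P\in\mathcal H$, its output is within $\alpha$ of $P$ with probability at least $0.9$. The output need not belong to $\mathcal H$.

The class is *pan-privately learnable* if, for every $\alpha>0$, this can be done with $(\varepsilon,\frac1{10n})$-pan-privacy for some finite $n$ and $\varepsilon$. A restriction on $n\delta$ is needed, since otherwise the learner could store many randomly chosen raw records.

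We will use the following standard exchange argument from the study of privacy and generalization (see, e.g., [BNS+16]).

**Lemma 2.3.** *Run an algorithm with $(\varepsilon,\delta)$-private states on i.i.d. samples $X_1,\dots,X_n\sim P$, and let $Y\sim P$ be independent. For every $[0,1]$-valued $\Phi$,*
$$\mathbb E\,\Phi(S_t,X_t)\le e^\varepsilon\,\mathbb E\,\Phi(S_t,Y)+\delta,$$
*and the same holds with $X_t$ and $Y$ interchanged.*

*Proof.* Let $S'_t$ be the state reached on $X_1,\dots,X_{t-1},Y$. Condition on all the samples and apply privacy, in either direction, to the test $\Phi(\cdot,X_t)$ evaluated at $S_t$ and at $S_t'$. The claim follows because $(S'_t,X_t)$ has the law of $(S_t,Y)$. ∎

Other standard facts are collected in Appendix A.

## 3 The Characterization and Proofs

**Definition 3.1.** A class $\mathcal H$ is *weakly one-sample learnable* if, for every $\alpha>0$, there are $\theta(\alpha)>0$ and a randomized estimator $T$ such that
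$$\Pr_{X\sim P}\big[d_{\rm TV}(T(X),P)\le\alpha\big]\ge\theta(\alpha)\qquad\text{for all }P\in\mathcal H.$$
It is *strongly one-sample learnable* if, for all $\alpha,\eta>0$, there is a randomized map from one sample to a list of bounded size that, for every $P\in\mathcal H$, contains a distribution within $\alpha$ of $P$ with probability at least $1-\eta$.

**Definition 3.2** (Trapdoors). Let $F$ be a family, and consider functions $(f_P)_{P\in F}$ from the domain to $[0,1]$.

- $F$ is *$\theta$-keyed* if there are such functions with $\sum_Pf_P\le1$ pointwise and $Pf_P\ge\theta$ for all $P\in F$.
- $F$ is *$(M,\eta)$-listable* if there are such functions with $\sum_Pf_P\le M$ pointwise and $Pf_P\ge1-\eta$ for all $P\in F$.

A class is *trapdoor-free* if, for all $\theta,\eta>0$, there is an $M$ such that each of its $\theta$-keyed families is $(M,\eta)$-listable.

One should read $f_P(x)$ as the probability of naming $P$ after seeing $x$. For example, take the construction of [BKMS24] with a Boolean parameter $u\in\{0,1\}^d$. It places a fixed mass $\lambda\in(0,1)$ on the point $u$ and spreads the rest evenly over the integers $(2u_j-1)j$. These $2^d$ distributions are $\lambda$-keyed. However, if $\sum_P f_P\le M$, then the average of $Pf_P$ is at most $\lambda+2M/2^d$. So the union over $d$ has a trapdoor.

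We begin with the lower bound. The point of the next lemma is that $\theta$ does not depend on $F$.

**Lemma 3.3.** *Let $\mathcal H$ be trapdoor-free, and fix $n$, $b$ and $\varepsilon$. There is a $\theta>0$ with the following property. Let $F$ be a family in $\mathcal H$. Suppose an $n$-sample algorithm with $(\varepsilon,\frac1{10n})$-private states outputs at most $b$ members of $F$, and for every $P\in F$ its output on samples from $P$ includes $P$ with probability at least $0.4$. Then $F$ is $\theta$-keyed.*

*Proof.* Put $\delta=1/(10n)$ and $\xi=1/\big(10(n+1)(1+e^\varepsilon)\big)$. For $t=n,\dots,0$, we assign to each state $s$ a $\theta_t$-keyed subfamily $F_t(s)$ of $F$. The number $\theta_t>0$ will depend only on $\mathcal H,n,b,\varepsilon$ and $t$. We track
$$a_t(P)=\Pr[P\in F_t(S_t)],$$
where the stream is drawn from $P$.

*The last state.* Let $u_P(s)$ be the probability that the output includes $P$ when $S_n=s$. Set $F_n(s)=\{P:u_P(s)\ge\xi\}$. The constant functions $u_P(s)/b$ show that $F_n(s)$ is keyed with $\theta_n=\xi/b$. Since $\mathbb E\,u_P(S_n)\ge0.4$, we have $a_n(P)\ge0.4-\xi$.

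*One step back.* Since $\mathcal H$ is trapdoor-free, there is an $M_t$ such that all its $\theta_t$-keyed families are $(M_t,\xi)$-listable. Let $f^s_P$ be the corresponding functions for $F_t(s)$, with $f^s_P=0$ for $P\notin F_t(s)$. There are only finitely many subfamilies, so these can be chosen measurably in $s$.

Let $S'$ be the state produced at time $t$ from state $s$ and record $x$. Define
$$g_P(s,x)=\mathbb E\,f_P^{S'}(x),\qquad F_{t-1}(s)=\{P: P\,g_P(s,\cdot)\ge\xi\}.$$
Here $x$ is used twice: to advance the state, and to form the list. Because $\sum_Pg_P(s,x)\le M_t$, the family $F_{t-1}(s)$ is keyed with $\theta_{t-1}=\xi/M_t$.

Fix $P$ and let $\Phi(s,x)=\mathbf 1[P\in F_t(s)]\,(1-f_P^s(x))$. For an independent $Y\sim P$, we have $\mathbb E\,\Phi(S_t,Y)\le\xi$. By Lemma 2.3,
$$\mathbb E\,g_P(S_{t-1},X_t)=a_t(P)-\mathbb E\,\Phi(S_t,X_t)\ge a_t(P)-e^\varepsilon\xi-\delta.$$
As $X_t$ is independent of $S_{t-1}$, the left side is at most $a_{t-1}(P)+\xi$. Therefore
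$$a_{t-1}(P)\ge a_t(P)-(1+e^\varepsilon)\xi-\delta.$$

*The first state.* Summing these losses gives $a_0(P)\ge0.2$ for every $P\in F$. The law of $S_0$ does not depend on $P$. Extend the key functions of $F_0(S_0)$ by zero and average them over $S_0$. This shows that $F$ is $0.2\,\theta_0$-keyed. ∎

Next comes the upper bound, which needs no assumption about trapdoors. A one-sample estimator may return a different answer on every sample, so we must first make its answers collide.

**Lemma 3.4.** *Let $\mathcal H$ be weakly one-sample learnable. For $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$, there is an $(\varepsilon,\delta)$-pan-private algorithm that estimates any mixture of at most $k$ members of $\mathcal H$ to error $\alpha$, with probability $1-\beta$, from at most $C\log(1/\delta)/\varepsilon$ samples. Here $C$ depends only on $k,\alpha,\beta$ and the function $\theta(\cdot)$.*

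*Proof.* We obtain error $11\alpha$ for $\alpha<1$, which suffices after rescaling.

Let $D$ be a countable dense subset of $\mathcal H$. We may assume that our estimators take values in $D$: for accuracy $a$, run the estimator for accuracy $a/3$ and return the first member of $D$ within $a/2$ of its answer, if there is one. Let $T_1$ have accuracy $\alpha$ with probability at least $\theta_1$. Let $T_2$ have accuracy $r=\theta_1/8$ with probability at least $\theta_2$.

For $Q\in\mathcal H$, let $t_Q$ be the law of $T_1(X)$ when $X\sim Q$. Then $d_{\rm TV}(t_P,t_Q)\le d_{\rm TV}(P,Q)$. Fact A.2 provides a random map $h$ with
$$h(Q)\sim t_Q,\qquad \Pr[h(P)\ne h(Q)]\le2\,d_{\rm TV}(P,Q).$$

*Finding candidates.* Put $\tau=\alpha\theta_2/(2k)$ and $m=\lceil16R/\tau\rceil$, with $R$ as in Fact A.1. In one phase, we draw a fresh $h$ and read $m$ records. Each record $x$ votes for the label $h(T_2(x))\in D$, and we count the votes using Fact A.1. Every count has error at most $2R\le\tau m/8$.

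Keep the labels whose noisy count is at least $3\tau m/8$. There are at most $4/\tau$ of them. By a Chernoff bound, a label that receives each vote with probability at least $\tau$ is kept with probability at least $1-e^{-\tau m/8}\ge1/2$.

Consider a component $P$ of weight at least $\alpha/k$. Let $Q$ be distributed as $T_2(X)$ for $X\sim P$, conditioned on $d_{\rm TV}(Q,P)\le r$. By Markov's inequality, with probability at least $1-4r$ over $h$,
$$\Pr_Q[h(Q)=h(P)]\ge1/2.$$
Also, $h(P)$ is within $\alpha$ of $P$ with probability at least $\theta_1$. Both events hold with probability at least $\theta_1/2$, and then $h(P)$ receives each vote with probability at least $\tau$.

Hence a phase keeps a label within $\alpha$ of $P$ with probability at least $\theta_1/4$. After $\lceil(4/\theta_1)\log(2k/\beta)\rceil$ phases, this has happened for every such component, with probability at least $1-\beta/2$.

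*Selecting.* Form all mixtures of at most $k$ kept labels whose weights are multiples of $1/\lceil k/\alpha\rceil$. One of them is within $3\alpha$ of the target, since replacing the heavy components, replacing the light ones, and rounding the weights each cost at most $\alpha$. The number of candidates is bounded independently of $\varepsilon$ and $\delta$.

For each pair of candidate densities $q,q'$, use one more counting phase to estimate the mass of $\{q>q'\}$. Phases of length $O(R)$ make all these estimates $\alpha$-accurate with probability $1-\beta/2$. Fact A.3 then gives error $11\alpha$, and Fact A.1 gives pan-privacy. ∎

We can now prove the characterization.

**Theorem 3.5.** *For a class $\mathcal H$, consider the following statements.*

1. *$\mathcal H$ is strongly one-sample learnable.*
2. *$\mathcal H$ is weakly one-sample learnable.*
3. *For every $k$, mixtures of at most $k$ members of $\mathcal H$ are pan-privately learnable.*
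4. *$\mathcal H$ is pan-privately learnable.*

*Each statement implies the next. Moreover, (1) holds if and only if (4) holds and $\mathcal H$ is trapdoor-free. In particular, all four are equivalent for trapdoor-free classes.*

*Proof.* For (1)⇒(2), output a random element of the list. For (2)⇒(3), apply Lemma 3.4 with $\varepsilon=1$ and with $\delta$ so small that $C\delta\log(1/\delta)\le1/10$. The implication (3)⇒(4) is immediate.

*Statement (1) excludes trapdoors.* Let $F$ be $\theta$-keyed by $(f_P)$. If $d_{\rm TV}(Q,P)\le\theta/2$, then $Qf_P\ge\theta/2$. So any distribution $Q$ is within $\theta/2$ of at most $2/\theta$ members of $F$.

Take a one-sample list of size at most $M$, with accuracy $\theta/2$ and failure probability $\eta$. Let $f'_P(x)$ be the probability that the list formed from $x$ has an element within $\theta/2$ of $P$. These functions show that $F$ is $(2M/\theta,\eta)$-listable.

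*Without trapdoors, (4) implies (1).* Fix $\alpha,\eta>0$ and put $\rho=\min(\alpha,\eta/2)$. Let $N$ be a maximal subset of $\mathcal H$ whose pairwise distances exceed $\rho$. It is countable.

A pan-private learner with error $\rho/2$ identifies each member of $N$ with probability $0.9$. By Lemma 3.3, all finite subsets of $N$ are $\theta$-keyed for a single $\theta>0$. Since $\mathcal H$ is trapdoor-free, they are all $(M,\eta/2)$-listable for a single integer $M$.

Exhaust $N$ by finite sets and take a diagonal weak-* limit of the corresponding functions in $L^\infty$. After a change on a null set, this gives $[0,1]$-valued functions $(f_Q)_{Q\in N}$ with $\sum_Qf_Q\le M$ and $Qf_Q\ge1-\eta/2$.

Given $x$, lay half-open intervals of lengths $f_Q(x)$ end to end. List those $Q$ whose interval meets a uniformly shifted copy of $\mathbb Z$. This list has at most $M$ elements and includes $Q$ with probability $f_Q(x)$. Finally, every $P\in\mathcal H$ is within $\rho\le\alpha$ of some $Q\in N$, and $Pf_Q\ge1-\eta/2-\rho\ge1-\eta$. ∎

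**Remark 3.6.** The hypothesis on trapdoors cannot be dropped. The class described after Definition 3.2 satisfies (2) but not (1). The uniform distributions on pairs of integers satisfy (4), as they are mixtures of point masses, but they fail (2).

## 4 Locations, Scales and Gaussians

To rule out trapdoors, we show that all samples from a distribution are about equally informative.

For a prior $\pi$ on a family, let $m=\sum_P\pi(P)p$ be the mixture density, and put
$$\ell_\pi(P,x)=\log\frac{m(x)}{\pi(P)\,p(x)}\ \ge0.$$
This is the logarithmic loss of the posterior after one sample.

**Definition 4.1.** The *dispersion* of $\mathcal H$ is the supremum of $\mathbb E\,\mathrm{Var}\big(\ell_\pi(P,X)\mid P\big)$ over priors $\pi$ on families in $\mathcal H$, where $P\sim\pi$ and $X\sim P$.

This is the conditional information variance of channel coding [PPV10], maximized over the input distribution.

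**Lemma 4.2.** *A class with finite dispersion $V$ is trapdoor-free.*

*Proof.* Let $F$ be $\theta$-keyed by $(f_P)$, and let $\pi$ be a prior on $F$. Write $\ell=\ell_\pi(P,X)$ and $c_P=\mathbb E[\ell\mid P]$. For $T>0$,
$$\mathbb E\big[f_P(X)\mathbf 1[\ell>T]\big]\le e^{-T}\int m\sum_Pf_P\le e^{-T},\qquad \Pr[|\ell-c_P|>T]\le \frac V{T^2}.$$
If $c_P>2T$, then either $\ell>T$ or $|\ell-c_P|>T$. Hence $\theta\Pr[c_P>2T]\le e^{-T}+V/T^2$, and
$$\Pr[\ell>3T]\le\frac{e^{-T}+V/T^2}{\theta}+\frac V{T^2}.$$
Choose $T=T(V,\theta,\eta)$ so that this is at most $\eta/2$. The list $\{P:\ell_\pi(P,x)\le3T\}$ has at most $M=e^{3T}$ elements.

So every prior admits functions with sum at most $M$ and average success probability at least $1-\eta/2$. The achievable vectors of success probabilities form a convex subset of $[0,1]^F$. By the minimax theorem, one of them has all coordinates at least $1-\eta$. ∎

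On $\mathbb R^D$, put $w(z)=\prod_i(1+|z_i|)^{-2}$, so that $\int w=2^D$. Let $\mathcal E_A$ consist of the laws of $(\mu_i+\sigma_iZ_i)_{i\le D}$, where $\mu_i\in\mathbb R$, $\sigma_i>0$, and $Z$ has a density at most $Aw$.

Call a class *regular* if each member comes with vectors $\mu,\sigma$ and, for every $\eta>0$, there is an $A$ such that each member is within $\eta$ of an element of $\mathcal E_A$ with the same $\mu,\sigma$. The translations and coordinatewise dilations of any one density $g$ form a regular class, because $\int\min(g,Aw)\to1$ as $A\to\infty$. So do the log-concave densities on $\mathbb R$, by Fact A.5.

**Lemma 4.3.** *The class $\mathcal E_A$ has finite dispersion, and every regular class is trapdoor-free.*

*Proof.* Let $\mathcal M$ be the composition of the centered maximal operators in the $D$ coordinates. Fix $P\in\mathcal E_A$ and $x\in\mathbb R^D$, and put $z_i=(x_i-\mu_i)/\sigma_i$. For every $y$,
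$$1+|y_i-x_i|/\sigma_i\le\big(1+|y_i-\mu_i|/\sigma_i\big)(1+|z_i|).$$
Applying Fact A.4 in each coordinate therefore gives, for $f\ge0$,
$$Pf\le 2^DA\,\frac{\mathcal Mf(x)}{w(z)}.\tag{1}$$

Fix a prior with mixture density $m$. Draw $P$ from the prior and $X$ from $P$. Let $Z$ be the standardized version of $X$, and let $\tilde p$ be its density given $P$. Define
$$\xi_1=\log\frac{m(X)}{(P\sqrt m)^2},\quad \xi_2=\log\frac{(\mathcal M\sqrt m)^2(X)}{m(X)},\quad \xi_3=\log\frac1{w(Z)},\quad \xi_4=\log\frac{w(Z)}{\tilde p(Z)}.$$
Each has a bounded exponential moment:
$$\mathbb Ee^{\xi_1/2}=1,\qquad \mathbb Ee^{\xi_2}\le\|\mathcal M\sqrt m\|_2^2\le C^D,\qquad \mathbb Ee^{\xi_3/4}\le4^DA,\qquad \mathbb Ee^{\xi_4}\le2^D.$$
The second bound uses Fact A.4 and the fact that $X$ has density $m$. So the positive parts of the $\xi_i$ have second moments bounded in terms of $A$ and $D$.

For the negative parts, we have $\xi_3\ge0$ and $\xi_4\ge-\log A$. Inequality (1) with $f=\sqrt m$ gives
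$$\xi_1\ge-\xi_2-2\xi_3-2\log(2^DA).$$
Thus $\xi_1+\xi_3+\xi_4$ has a bounded second moment. It differs from $\ell_\pi(P,X)$ by a function of $P$ alone, so the dispersion is finite.

Now take a $\theta$-keyed family in a regular class. Approximate its members within $\min(\theta,\eta)/2$ in $\mathcal E_A$, where $A$ does not depend on the family. The approximants are $\theta/2$-keyed, and hence $(M,\eta/2)$-listable by Lemma 4.2. The same functions show that the original family is $(M,\eta)$-listable. ∎

It remains to see when one sample is too little. We now restrict attention to distributions on $\mathbb R^{D-k}\times\mathbb R^k$ whose first $D-k$ coordinates have location $0$ and scale $1$, and whose last $k$ coordinates have a location $\mu\in\mathbb R^k$ and a common scale $\sigma$.

Let $I(P)$ be the dyadic cube in $\mathbb R^k$ that contains $\mu$ and has side in $(\sigma/2,\sigma]$. Let $\mathcal I$ be the set of cubes arising from $\mathcal H$. The *Carleson constant* of $\mathcal H$ is
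$$\Lambda(\mathcal H)=\sup_{I_0\text{ dyadic}}\ \frac1{|I_0|}\sum_{I\in\mathcal I,\ I\subseteq I_0}|I|.$$

**Lemma 4.4.** *Let $F$ be a family in $\mathcal E_A$ of this form, with distinct cubes $I(P)$.*

1. *Suppose all the cubes lie in a dyadic cube $I_0$. Put $\Lambda=\sum_P|I(P)|/|I_0|$ and $\pi(P)=|I(P)|/(\Lambda|I_0|)$. Then $\int\max_P\pi(P)p\le5^DA/\Lambda$.*
2. *For $\alpha<1$, any distribution is within $\alpha$ of at most $b(\alpha,A,D)$ members of $F$.*

*Proof.* For the first part, write $I_0=J_1\times\dots\times J_k$ and let $L$ be its side. Since $|I(P)|\le\sigma^k$, $\sigma\le2L$ and $\mu\in I_0$,
$$\pi(P)\,p(u,y)\le\frac{A\,w(u)}{\Lambda L^k}\prod_{i\le k}\Big(1+\frac{\mathrm{dist}(y_i,J_i)}{2L}\Big)^{-2}.$$
The right side does not depend on $P$, and it integrates to $2^{D-k}5^kA/\Lambda$.

For the second part, put $s=\lceil2/(1-\alpha)\rceil$ and $\omega=1/s^2$. Choose $B=B(\omega,A,D)$ so that each member has mass at most $\omega/4$ outside its region $\{\|y-\mu\|_\infty\le B\sigma\}$.

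Suppose $\int\min(p,p')>\omega$. Then the intersection of the two regions has mass more than $\omega/2$ under both distributions. This gives $\|\mu-\mu'\|_\infty\le B(\sigma+\sigma')$ and
$$\omega/2\le2^{D-k}A\,(2B\sigma/\sigma')^k,$$
along with the symmetric inequality. Given $P$, these conditions leave at most $K(\omega,A,D)$ possibilities for $I(P')$, including $I(P)$ itself.

If more than $sK$ members were within $\alpha$ of some $Q$, we could greedily choose $s$ of them with pairwise overlaps $\int\min(p_i,p_j)\le\omega$. Taking densities with respect to a measure that also dominates $Q$, we would get
$$1\ge\int\max_i\min(q,p_i)\ge s(1-\alpha)-\binom s2\omega>1,$$
a contradiction. ∎

**Proposition 4.5.** *Let $\mathcal H$ be a regular class of the above form with $\Lambda(\mathcal H)=\infty$. For all $\alpha<1$ and all finite $n$ and $\varepsilon$, no $n$-sample algorithm with $(\varepsilon,\frac1{10n})$-private states has error at most $\alpha$ with probability $0.4$ on every member of $\mathcal H$.*

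*Proof.* Suppose such an algorithm exists. Choose one member of $\mathcal H$ for each cube in $\mathcal I$. Approximate the chosen members within $(1-\alpha)/2$ and apply Lemma 4.4(2) at error $(1+\alpha)/2$. It follows that any output is within $\alpha$ of at most $b$ chosen members, for a fixed $b$.

By Lemmas 4.3 and 3.3, all finite sets of chosen members are $\theta$-keyed for a single $\theta>0$. Approximating them within $\theta/2$ gives $\theta/2$-keyed families in a single $\mathcal E_A$. For such a family with cubes inside $I_0$, Lemma 4.4(1) gives
$$\theta/2\le\sum_P\pi(P)\,Pf_P\le\int\max_P\pi(P)p\le5^DA/\Lambda.$$
Hence $\Lambda(\mathcal H)\le2\cdot5^DA/\theta$, a contradiction. ∎

The last part of the next theorem concerns the shuffle model. In a *one-round shuffle protocol*, each of $n$ users applies the same randomizer to produce a multiset of messages. An analyzer sees their union and any public randomness. The protocol is *robustly $(\varepsilon,\delta)$-private* [BCJM21] if the messages of any $n/2$ or more users, merged and taken together with the public randomness, are $(\varepsilon,\delta)$-DP.

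**Theorem 4.6.**

1. *Let $g$ be a density on $\mathbb R$ and let $\alpha<1$. For no finite $n,\varepsilon$ does an $(\varepsilon,\frac1{10n})$-pan-private algorithm learn $\{\sigma^{-1}g((\cdot-\mu)/\sigma):\mu\in\mathbb R,\ \sigma>0\}$ to error $\alpha$.*
2. *A class $\mathcal H$ of log-concave densities on $\mathbb R$ is pan-privately learnable if and only if $\Lambda(\mathcal H)<\infty$. Here $\mu$ is the mean and $\sigma$ is $c$ times the standard deviation, with $c$ from Fact A.5.*
3. *The class $\{P^{\otimes r}:P\text{ a nondegenerate Gaussian on }\mathbb R^d\}$ is pan-privately learnable if and only if $r\ge d+1$. For centered Gaussians, the condition is $r\ge d$.*
4. *For no finite $n,\varepsilon$ does a robustly $(\varepsilon,\frac1{10n})$-private one-round shuffle protocol learn the mixtures $\frac34N(0,1)+\frac14N(\mu,\sigma^2)$ to error $1/10$.*

*Proof.* (1) Every dyadic interval belongs to $\mathcal I$, so $\Lambda=\infty$ and Proposition 4.5 applies.

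(2) Necessity is Proposition 4.5. For sufficiency, we use the familiar passage from Carleson families to sparse ones (cf. [LN19]). Put $\Lambda=\Lambda(\mathcal H)$. For $x\in I\in\mathcal I$, let $N_I(x)$ count the $I'\in\mathcal I$ with $x\in I'\subseteq I$. Its average over $I$ is at most $\Lambda$, so $N_I\le2\Lambda$ on at least half of $I$.

The intervals containing a given $x$ are nested, so at most $2\Lambda$ of them have $N_I(x)\le2\Lambda$. On seeing $x$, select each of these with probability $1/(2\Lambda)$. By Fact A.5, $p\ge c^2/(2|I(P)|)$ on $I(P)$. So we select $I(P)$ with probability at least $c^2/(8\Lambda)$.

By Fact A.5 and affine invariance, the log-concave densities with a given interval have an $\alpha$-cover whose size depends only on $\alpha$. Output a random element of the cover for the selected interval. Thus $\mathcal H$ is weakly one-sample learnable, and Theorem 3.5 applies.

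(3) If $r\ge d+1$, form the Gaussian with the block's sample mean and sample covariance. By affine equivariance, the law of its distance from $P$ does not depend on $P$. The sample mean and covariance are independent, with full support on $\mathbb R^d$ and on the positive definite cone. So every accuracy is attained with positive probability. Taking $r$-th powers multiplies the error by at most $r$, and Theorem 3.5 applies. For centered Gaussians and $r\ge d$, use the sample second moment instead.

For the converse, it suffices to treat $r=d$. Indeed, a learner can discard part of each block, and an estimate $Q$ within $\alpha$ of $P$ gives an estimate $Q^{\otimes d}$ within $d\alpha$ of $P^{\otimes d}$.

Consider the Gaussians $(x',y)$ with $x'\sim N(0,\mathrm{Id}_{d-1})$ and
$$y=\langle\mu,(x',1)\rangle+\sigma z,$$
where $\mu\in\mathbb R^d$ and $z$ is an independent standard normal. In a block of $d$ samples, the vectors $(x'_i,1)$ are the rows of an almost surely invertible matrix $U$. Replace the vector $\mathbf y$ of last coordinates by
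$$U^{-1}\mathbf y=\mu+\sigma U^{-1}\mathbf z.$$
This change of variables is invertible off a null set. The pair $\big((x'_i)_{i\le d},U^{-1}\mathbf z\big)$ has a density that does not depend on $\mu$ or $\sigma$. So we obtain a regular class with $k=d$ and $\Lambda=\infty$, and Proposition 4.5 applies. For centered Gaussians, take $r=d-1$ and $y=\langle\mu,x'\rangle+\sigma z$.

(4) Following [BCJM21], we turn such a protocol into an online learner for $P=N(\mu,\sigma^2)$. Draw $N\sim\mathrm{Bin}(n,1/4)$, and give up if $N>n/2$. Otherwise, initialize the state with $N$, the public randomness, and the merged messages of $n-N$ simulated users with standard normal inputs. Merge in the messages of the first $N$ records as they arrive, and finally run the analyzer.

By robustness, every state is $(\varepsilon,\frac1{10n})$-DP. Had we never given up, the final multiset would have the law produced by the protocol on $\frac34N(0,1)+\frac14P$. We give up with probability at most $1/2$, so the analyzer's output is accurate with probability at least $0.4$.

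From a countable dense set of Gaussians, return a $P'$ such that $\frac34N(0,1)+\frac14P'$ is within $0.11$ of that output. On success, $d_{\rm TV}(P,P')\le4(0.1+0.11)<1$. This contradicts Proposition 4.5. ∎

**Remark 4.7.** Lemma 4.3 does not extend to arbitrary rotations. The Besicovitch construction [Ste93, Chapter X] gives congruent rectangles $R_j$ of total area $1$, whose union has arbitrarily small area, and whose translates by twice their length are disjoint.

Fit a Gaussian to each $R_j$ by an affine map. The translates make this family $\theta$-keyed for an absolute constant $\theta$. Each density is at least a constant times $1/|R_j|$ on $R_j$. So $(M,\eta)$-listability for a small constant $\eta$ would give $\int_{R_j}f_j\ge|R_j|/2$, and hence $M\,|\bigcup_j R_j|\ge1/2$. Thus bivariate Gaussians have a trapdoor, and Theorem 3.5 does not classify all of their subclasses.

## 5 The Exact Rate for Univariate Gaussians

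To obtain a sharp bound, we repeat the backward argument with entropy in place of lists. Write $\mathrm H$ for Shannon entropy. For a family $F$, let $H^*(F)$ be the maximum over priors of $\mathrm H(P\mid X)=\mathbb E\,\ell_\pi(P,X)$, the uncertainty left after one sample. The maximum exists by continuity. The next lemma shows that each record removes only about $\varepsilon\sqrt V$ of this uncertainty.

**Lemma 5.1.** *Let $F$ have dispersion at most $V$, and let $\delta\le1/(10n)$. Suppose an $n$-sample algorithm with $(\varepsilon,\delta)$-private states outputs at most $b$ members of $F$, including the true one with probability at least $0.9$ for every $P\in F$. Then*
$$0.8\,H^*(F)\le n\Big[\big(e^\varepsilon-1+2\sqrt\delta\big)\sqrt V+2\sqrt\delta\Big]+\log(2b)+\sqrt V.$$

*Proof.* Let $\pi$ attain $H^*=H^*(F)$, and put $c_P=\mathbb E_{X\sim P}\,\ell_\pi(P,X)$. If $\pi'$ has the same support, the chain rule for relative entropy shows that its conditional entropy is at least
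$$\sum_P\pi'(P)c_P-\mathrm{KL}(\pi'\|\pi).$$
The last term is of second order in $\pi'-\pi$. Maximality therefore forces $c_P=H^*$ throughout the support of $\pi$. Hence $\ell_\pi(P,X)$ has mean $H^*$ and variance at most $V$. By Cauchy–Schwarz, for any event $E$,
$$\mathbb E[\ell_\pi(P,X)\mathbf 1_E]\le H^*\Pr[E]+\sqrt{V\Pr[E]}.\tag{2}$$

Draw $P\sim\pi$, run the algorithm on samples from $P$, and let $Y$ be an extra sample. Put $H_t=\mathrm H(P\mid S_t,Y)$, so that $H_0=H^*$. By data processing,
$$H_{t-1}=\mathrm H(P\mid S_{t-1},X_t)\le\mathrm H(P\mid S_t,X_t).\tag{3}$$
We will compare the right side with $H_t$.

Let $\nu$ be the law of $(P,S_t,Y)$ and $\nu'$ the law of $(P,S_t,X_t)$. Let $\rho$ be the minimum of $e^\varepsilon$ and the density, with respect to $\nu$, of the absolutely continuous part of $\nu'$. The two directions of Lemma 2.3 give
$$\mathbb E_\nu\,\rho\ge1-\delta,\qquad \mathbb E_\nu(e^{-\varepsilon}-\rho)_+\le\delta.$$
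We have $|\rho-1|\le e^\varepsilon-1+(e^{-\varepsilon}-\rho)_+$, and the last term is at most $1$. Therefore
$$\|\rho-1\|_{L^2(\nu)}\le e^\varepsilon-1+\sqrt\delta.$$
Using an auxiliary coin, define an event $G$ such that the law of $(P,S_t,X_t)$ restricted to $G$ is $\rho\,\nu$. Then $\Pr[G^c]\le\delta$.

Let $\pi_s$ be the posterior of $P$ given $S_t=s$. Put $\ell(P,s,x)=\ell_{\pi_s}(P,x)$ and $c(P,s)=\mathbb E_{x\sim P}\,\ell(P,s,x)\ge0$. Then
$$\mathbb E\,c(P,S_t)=H_t,\qquad \mathbb E_\nu(\ell-c)=0,\qquad \mathbb E_\nu(\ell-c)^2\le V.$$
The last bound holds because each $\pi_s$ is a prior on $F$. It follows that
$$\mathbb E[\ell(P,S_t,X_t)\mathbf 1_G]\le H_t+\mathbb E_\nu[(\rho-1)(\ell-c)]\le H_t+\big(e^\varepsilon-1+\sqrt\delta\big)\sqrt V.$$

Conditional entropy is at most the expected logarithmic loss of any predictor. Reveal $\mathbf 1_G$, which costs entropy at most $2\sqrt\delta$. On $G$, use the predictor with loss $\ell$. On $G^c$, use the predictor with loss $\ell_\pi$. By (2) and (3),
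$$H_{t-1}\le H_t+\big(e^\varepsilon-1+2\sqrt\delta\big)\sqrt V+2\sqrt\delta+\delta H^*.\tag{4}$$

To bound $H_n$, generate the output from $S_n$ and reveal whether it includes $P$. If it does, predict uniformly from the output. Otherwise, use the predictor with loss $\ell_\pi$. By (2),
$$H_n\le\log(2b)+0.1H^*+\sqrt V.$$
Summing (4) over $t$ and using $n\delta\le0.1$ completes the proof. ∎

**Theorem 5.2.** *Fix $\alpha\in(0,1)$. Let $\kappa\ge4$, $\varepsilon\in(0,1]$ and $\delta\in(0,\frac12]$. The class $\{N(\mu,\sigma^2):\mu\in\mathbb R,\ 1\le\sigma\le\kappa\}$ can be learned to error $\alpha$ under $(\varepsilon,\delta)$-pan-privacy with*
$$n=O\Big(\frac{\log\log\kappa+\log(1/\delta)}{\varepsilon}\Big)$$
*samples. Every such learner with $\delta\le\min\{\varepsilon^2,1/(10n)\}$ needs this many samples, up to a constant factor. The constants depend only on $\alpha$.*

*Proof. Lower bound.* Gaussians lie in $\mathcal E_A$ for an absolute constant $A$. Let $J=\lfloor\log_2\kappa\rfloor$. For each dyadic $I\subseteq[0,2^J)$ with $|I|\ge1$, let $F$ contain the Gaussian with mean at the center of $I$ and standard deviation $|I|$.

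This family has $\Lambda=J+1$. By Jensen's inequality and Lemma 4.4(1),
$$H^*(F)\ge-\log\int\max_P\pi(P)p\ge\log\frac{J+1}{5A}.$$
Lemmas 4.3 and 4.4(2) bound $V$ and $b$ by constants. Since $\sqrt\delta\le\varepsilon\le1$, Lemma 5.1 gives $\log\log\kappa=O(\varepsilon n+1)$.

The dependence on $\delta$ comes from the usual packing argument (cf. [KV18]). By Lemma 4.4(2), an output is within $\alpha$ of at most $b$ of the distributions $N(j,1)$, $j\in\mathbb Z$. So on a fixed dataset, the probability of being accurate for $N(j,1)$ tends to zero as $j\to\infty$. Changing that dataset one record at a time gives
$$0.9\le\delta\,\frac{e^{\varepsilon n}-1}{e^\varepsilon-1}\le\sqrt\delta\,e^{\varepsilon n}.$$
As $\delta\le0.1$, we get $\varepsilon n=\Omega(\log(1/\delta))$. In particular $\varepsilon n=\Omega(1)$, and the two bounds combine.

*Upper bound.* Let $j^*$ be the integer with $\sigma/\sqrt2\le2^{j^*}<\sigma\sqrt2$. It is one of $L=\lceil\log_2\kappa\rceil+1$ possible levels. Whatever the mean,
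$$\big|\mathbb E\,e^{iX/2^j}\big|=\exp\big(-\sigma^2/(2\cdot4^j)\big).$$
This is at most $e^{-1}$ for $j<j^*$ and at least $e^{-1/4}$ for $j>j^*$.

To *test* level $j$, sum the real and imaginary parts over $O(1/\varepsilon)$ fresh records, using Laplace noise of scale $4/\varepsilon$ in Fact A.1. If $j\ne j^*$, this tells us on which side of $j$ the level $j^*$ lies, with probability at least $0.999$.

Now run a noisy binary search by multiplicative weights. Give each level weight $1$, and repeat the following $T=\lceil9\log L\rceil$ times. Test a weighted median $j$, and halve the weights of $j$ and of every level on the rejected side. Each step multiplies the total weight by at most $3/4$.

With probability at least $0.99$, at most $T/4$ tests at levels other than $j^*$ are wrong. On this event $j^*$ must have been tested, since otherwise its weight would be at least $2^{-T/4}>L(3/4)^T$.

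Next, run an ordinary binary search on the sorted list of tested levels, taking the majority of $O(\log T)$ tests at each step. With probability at least $0.99$, all answers away from $j^*$ are right. The search then ends in a gap adjacent to $j^*$, which leaves at most two candidates. The two searches use $O(\log L)$ tests in total, and hence $O(\log\log\kappa/\varepsilon)$ records.

The Gaussians whose level is one of two given values are weakly one-sample learnable, with a function $\theta(\cdot)$ that does not depend on those values. Indeed, on input $x$, guess the level $j$ and output $N(x+2^ja,4^jv^2)$, with $(a,v)$ uniform in $[-2,2]\times[\frac12,2]$.

Lemma 3.4 with $\beta=0.05$ finishes the task using $O(\log(1/\delta)/\varepsilon)$ more records. All phases have the form required by Fact A.1, so the whole algorithm is pan-private. ∎

## A Standard Facts

The first fact is the usual method of adding noise both before and after accumulating a sum [DNP+10, AJM20].

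**Fact A.1.** *Cut the stream into phases of fixed lengths. In each phase, choose a possibly randomized vector-valued statistic, using earlier results and fresh randomness. Initialize an accumulator with noise, and add each record's statistic to it. At the end of the phase, add an independent copy of the noise and discard the previous value of the accumulator. If one copy of the noise makes the sum $(\varepsilon,\delta)$-DP, then the algorithm is $(\varepsilon,\delta)$-pan-private.*

*In particular, votes over a countable set of labels can be counted with every error at most $2R$, where $R=\lceil(2/\varepsilon)\log(2/\delta)\rceil$.*

*Proof.* Suppose record $i$ changes and the state is exposed at time $t$. If $t\ge i$ and the phase of record $i$ is still open, the initial noise makes $S_t$ private, and the output is a post-processing of $S_t$. Otherwise, condition on everything before record $i$. The closing noise makes the result of its phase private, and everything later is a post-processing of that result.

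For votes, give each counter independent noise on $\{-R,\dots,R\}$, with probabilities proportional to $e^{-\varepsilon|z|/2}$. Shifting one counter by $1$ costs $(\varepsilon/2,\delta/2)$, and changing a record moves at most two counters. ∎

**Fact A.2** (Correlated Sampling; see [AS19]). *All distributions $t$ on a countable set can be sampled from one shared random seed so that the samples $Z_t\sim t$ satisfy $\Pr[Z_t\ne Z_{t'}]\le2\,d_{\rm TV}(t,t')$ for every pair $t,t'$.*

**Fact A.3** (Minimum Distance Estimation [DL01]). *Let $\mathcal Q$ be a finite set of densities. Given estimates of $P(\{q>q'\})$ within $\alpha$ for all $q,q'\in\mathcal Q$, one can select a member of $\mathcal Q$ within $3\min_{Q\in\mathcal Q}d_{\rm TV}(P,Q)+2\alpha$ of $P$.*

**Fact A.4** (Maximal Inequality [Ste93]). *The centered Hardy–Littlewood maximal operator $M$ is bounded on $L^2(\mathbb R)$. If $K\ge0$ is even, integrable and nonincreasing on $[0,\infty)$, then $K*f\le\|K\|_1\,Mf$ for all $f\ge0$.*

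**Fact A.5** (Log-Concave Densities; see [LV07]). *There are absolute constants $c,C>0$ such that every log-concave density $g$ on $\mathbb R$ with mean $0$ and variance $1$ satisfies $g(z)\le Ce^{-c|z|}$ everywhere and $g\ge c$ on $[-c,c]$. Consequently, log-concave densities with bounded means, and with variances bounded above and away from zero, form a totally bounded set in total variation distance, since they are unimodal and share a bounded integrable envelope.*
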